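# A short proof of the allocation law for a continuum model of sensory bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract** When two sensory regions share a limited number of output neurons, efficient coding divides the neurons by sorting covariance eigenvalues. For uncorrelated regions of equal size in the continuum limit, Edmondson, Jiménez Rodríguez and Saal found that the share of the baseline region tends to $1/(1+\sqrt{ad})$ in 1D and $1/(1+a\sqrt d)$ in 2D, where $a$ and $d$ are the activation and density ratios. We prove both limits, for the spectrum $2\gamma/(\gamma^2+|\xi|^2)$ that underlies them, by applying the scalar Jensen inequality twice. No eigenfunction of the covariance is computed, and no comparison theorem for unbounded operators is needed. The proof gives a convergence rate and shows that the original 1D approximation is never wrong by more than one neuron. In 2D, the spectrum above is not that of the exponential covariance. We show that the 2D formula fails for that covariance, and derive the correct limit for all Matérn covariances.

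## Introduction

Sensory surfaces are sampled unevenly. Some regions carry more receptors than others, and some are stimulated more often. If the next stage has few neurons, how many should each region receive? ***Edmondson et al., 2022***, extending ***Edmondson et al., 2019***, answered this question for a linear model that keeps the leading principal components. Their main analytical result is an allocation law: as the bottleneck widens, the share of each region converges to an explicit function of density and activation.

Their derivation converts the covariance eigenproblem into a boundary value problem and obtains a transcendental equation for the eigenvalues. It then replaces the roots by the frequencies of a vibrating string, and argues, partly from checked examples, that the sorted order barely changes.

General spectral theory offers other routes. Eigenvalue asymptotics for convolution kernels were established by ***Widom, 1963***. Bounds at every index follow from comparison with the Dirichlet Laplacian (***DeBlassie, 2004***; ***Chen and Song, 2005***) and the Neumann Laplacian (***Kwaśnicki and Wszoła, 2026***). The last of these works is the closest to ours, and rests on operator monotonicity.

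Here, we use an inequality between numbers instead. The variance captured by a receptive field is an average of the power spectrum. It lies between the values of the spectrum at the arithmetic and harmonic means of the squared frequency. Differentiating a sine series bounds the first mean, and integrating a cosine series bounds the second. The allocation law then follows by counting.

## Results

Each region is a copy of $\Omega=[0,L]^D$. Functions on $\Omega$ are extended by zero, and $\hat f$ denotes the unitary Fourier transform. Consider a covariance function $k$ with power spectrum $\int k(x)e^{-i\xi\cdot x}dx=h(|\xi|^2)>0$. The operator $Kf(x)=\int_\Omega k(x-y)f(y)\,dy$ on $L^2(\Omega)$ satisfies

$$\langle f,Kf\rangle=\int_{\mathbb R^D}h(|\xi|^2)\,|\hat f(\xi)|^2\,d\xi. \tag{1}$$

All kernels below are square integrable, so $K$ is compact, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\to0$. Unless stated otherwise, we take

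$$h(\mu)=\frac{2\gamma}{\gamma^2+\mu},\qquad\gamma>0. \tag{2}$$

In 1D, this is the spectrum of $k(x)=e^{-\gamma|x|}$.

The two regions are uncorrelated, with covariance $K$ on $R_1$ and $cK$ on $R_2$. ***Edmondson et al., 2022*** have $c=ad$ in 1D and $c=a\sqrt d$ in 2D. A bottleneck of width $m$ keeps the $m$ largest entries of the combined lists $(\lambda_j)$ and $(c\lambda_j)$, with ties broken arbitrarily. We write $m_1$ and $m_2$ for the numbers kept from each list.

We use two orthogonal bases of $L^2(\Omega)$:

- the sine modes $\prod_i\sin(\pi n_ix_i/L)$, with $n\in\{1,2,\dots\}^D$;
- the cosine modes $\prod_i\cos(\pi n_ix_i/L)$, with $n\in\{0,1,\dots\}^D$.

On each mode, $-\Delta$ acts as multiplication by $\pi^2|n|^2/L^2$. Order the modes by these values, written $\mu_1\le\mu_2\le\cdots$ for the sines and $0=\eta_1<\eta_2\le\cdots$ for the cosines.

***Edmondson et al., 2022*** calculate allocations with the *approximate* eigenvalues $h(\mu_j)$ in place of the *exact* eigenvalues $\lambda_j$ (their Equations 16–17 and 50–51). In that approximation, clearing denominators shows that mode $n'$ of $R_2$ has an eigenvalue at least as large as mode $n$ of $R_1$ exactly when

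$$|n'|^2\le c|n|^2+(c-1)\gamma^2L^2/\pi^2. \tag{3}$$

This is their rule for finite widths (their Equations 18 and 52).

### Sines and cosines determine the allocation

**Theorem 1** *Let $D\in\{1,2\}$ and $L,c>0$, and let $h$ be given by Equation 2.*

*(a) For every $j\ge1$,*

$$h(\mu_j)\le\lambda_j\le h(\eta_j). \tag{4}$$

*(b) For both the exact and the approximate eigenvalues, as $m\to\infty$ with the other parameters fixed,*

$$\frac{m_1}{m}=\frac1{1+c^{D/2}}+O(m^{-1/D}). \tag{5}$$

*(c) If $D=1$, the exact and approximate values of $m_1$ differ by at most one for every $m$.*

Substituting the two values of $c$ gives the limits $1/(1+\sqrt{ad})$ and $1/(1+a\sqrt d)$. The proof is in 'Methods'. It does not use the boundary value problem, which is the subject of Theorems 1 and 2 of ***Edmondson et al., 2022***. Appendix 1 recovers those two theorems, and their Theorem 3 on scaling, from one identity.

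### The limit depends on the smoothness of the covariance

A Matérn covariance of smoothness $\nu>0$ has a spectrum proportional to $(\gamma^2+|\xi|^2)^{-\nu-D/2}$, where $\gamma$ is an inverse length scale (***Rasmussen and Williams, 2006***, Section 4.2). For these covariances, Appendix 2 proves that

$$\frac{m_1}{m}\longrightarrow\frac1{1+c^{D/(2\nu+D)}}. \tag{6}$$

In 1D, $\nu=3/2$ and $\nu=5/2$ give $1/(1+(ad)^{1/4})$ and $1/(1+(ad)^{1/6})$. ***Edmondson et al., 2022*** observed these two limits numerically.

Equation 6 also shows that the original 2D formula needs a qualification. In the plane, $e^{-\gamma|x|}$ has spectrum $2\pi\gamma(\gamma^2+|\xi|^2)^{-3/2}$, so its limit is $1/(1+c^{2/3})$. A sum over receptors becomes density times an integral, so here $c=ad$ when $d$ compares receptors per unit area.

The discrepancy does not depend on how density is modelled. For $d=1$ and $a=8$, the limit is $1/5$, whereas $1/(1+a\sqrt d)=1/9$. The original 2D formula therefore holds for the eigenvalues from which it was derived, and for the operator with the spectrum in Equation 2, but not for the planar exponential covariance.

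## Discussion

The limiting allocation depends only on the power law by which the eigenvalues decay. Two means of the squared frequency suffice to identify that law.

### Comparison with previous approaches

The classical treatment of the exponential kernel solves a differential equation (***Davenport and Root, 1958***), as does that of ***Edmondson et al., 2022***. The proof of Theorem 1 dispenses with the boundary conditions, the converse implication, the transcendental equation and the ordering of its roots. It is also the same in both dimensions.

Equation 4 itself is known. It is the case $\psi=h(0)-h$ of Theorem 1.1 of ***Kwaśnicki and Wszoła, 2026***, which covers complete Bernstein functions $\psi$ on bounded Lipschitz domains. They credit the Dirichlet side to DeBlassie and to Chen and Song, and the Neumann side for fractional powers to Nazarov. Their proof sets up the closed forms of three Laplacians. It then invokes the theorem that resolvents reverse the order of unbounded operators, including operators on different subspaces. Our proof replaces both steps by Jensen's inequality for a real random variable.

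Jensen's inequality is a familiar device on the sine side, and the vector field on the cosine side is the trial flux of Thomson's principle. The step we have not seen elsewhere is to read that flux as a bound on a harmonic mean, which makes both sides scalar.

Neither appendix is needed for Theorem 1. Appendix 1 rearranges the classical Green's function argument, in the form of the Birman–Schwinger principle for a square well. The eigenvalue asymptotics in Appendix 2 are a special case of those of ***Widom, 1963***, which we prove directly.

### Limitations and future work

Like the original limits, our results concern the continuum model with uncorrelated regions. They do not describe the widest bottlenecks of a finite receptor array, where one region runs out of modes. The one-neuron bound is proved only in 1D, and we give no rate for Equation 6.

## Methods

We prove Theorem 1 using Plancherel's theorem, Jensen's inequality and the min–max principle. The last states the following for a compact positive operator $K$:

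- If $\langle f,Kf\rangle\ge t$ for all unit vectors in some $j$-dimensional subspace, then $\lambda_j\ge t$.
- If $\langle f,Kf\rangle\le t$ for all unit vectors orthogonal to some $j-1$ vectors, then $\lambda_j\le t$.

### Bounding the eigenvalues by two means

Let $\|f\|=1$. Then $|\hat f|^2$ is a probability density, and Equation 1 reads $\langle f,Kf\rangle=\mathbb E\,h(|\xi|^2)$. The function $h$ is decreasing and convex, while $u\mapsto h(1/u)=2\gamma u/(1+\gamma^2u)$ is concave. By Jensen's inequality,

$$h\big(\mathbb E|\xi|^2\big)\ \le\ \langle f,Kf\rangle\ \le\ h\!\left(\frac1{\mathbb E|\xi|^{-2}}\right), \tag{7}$$

where each bound holds whenever its mean is finite.

*Sines.* Let $f$ be a combination of the first $j$ sine modes. It vanishes on the boundary, so extending it by zero creates no jump, and

$$\mathbb E|\xi|^2=\|\nabla f\|^2\le\mu_j.$$

Hence $\lambda_j\ge h(\mu_j)$.

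*Cosines.* The bound $\lambda_1\le h(0)$ is immediate, so let $j\ge2$. The normalized cosine modes $e_i$ have zero normal derivative, so for every smooth $u$,

$$\int_\Omega\nabla e_i\cdot\nabla u=\eta_i\int_\Omega e_iu. \tag{8}$$

In particular, the gradients $\nabla e_i$ are orthogonal, with squared norms $\eta_i$. Given a unit vector $f=\sum_{i\ge j}f_ie_i$, put $F=\sum_{i\ge j}f_i\nabla e_i/\eta_i$ on $\Omega$. Taking $u=e^{-i\xi\cdot x}$ in Equation 8 gives $|\hat f|=|\xi\cdot\hat F|$. Therefore

$$\mathbb E|\xi|^{-2}\le\|F\|^2=\sum_{i\ge j}\frac{|f_i|^2}{\eta_i}\le\frac1{\eta_j}.$$

Hence $\lambda_j\le h(\eta_j)$, which proves part (a).

### Allocation in the bottleneck

Let $v$ be the volume of the part of the unit ball in the positive orthant. Attaching a unit cell to each lattice point shows that, in either basis, the number of modes with $|n|\le r$ lies between $v(r-\sqrt D)_+^D$ and $v(r+\sqrt D)^D$. With $B=\pi/(Lv^{1/D})$, it follows in any dimension that

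$$\sqrt{\mu_j}=Bj^{1/D}+O(1),\qquad\sqrt{\eta_j}=Bj^{1/D}+O(1). \tag{9}$$

Let $(t_j)$ be either $(\lambda_j)$ or $(h(\mu_j))$. Part (a) gives $\sqrt{\eta_j}\le\sqrt{2\gamma/t_j}\le\sqrt{\mu_j}+\gamma$, so also $\sqrt{2\gamma/t_j}=Bj^{1/D}+O(1)$.

Both lists are positive and tend to zero, so $m_1,m_2\to\infty$. Every retained eigenvalue is at least as large as every discarded one:

$$t_{m_1}\ge c\,t_{m_2+1},\qquad c\,t_{m_2}\ge t_{m_1+1}. \tag{10}$$

Taking inverse square roots gives $m_2^{1/D}=\sqrt c\,m_1^{1/D}+O(1)$. Since $m_1+m_2=m$, this proves part (b).

### Exact and approximate allocations in 1D

Write $b_j=h(\mu_j)$. In 1D, this sequence is strictly decreasing and $\eta_{j+1}=\mu_j$, so part (a) gives $\lambda_{j+1}\le b_j\le\lambda_j$.

Let $(m_1,m_2)$ be the exact allocation and $(m_1',m_2')$ the approximate one at the same width. If $m_1\ge m_1'+2$, then $m_2'\ge m_2+2$. Comparing retained and discarded eigenvalues in each allocation gives

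$$b_{m_1'+1}\ge\lambda_{m_1}\ge c\lambda_{m_2+1}\ge c\,b_{m_2+1}>c\,b_{m_2'}\ge b_{m_1'+1},$$

a contradiction. Exchanging the regions rules out $m_2\ge m_2'+2$. This proves part (c). ∎

## Appendix 1

### The boundary value problem for the exponential covariance

**Rationale**

An eigenfunction continues beyond the interval with exponential tails. The boundary conditions say that these tails join without a kink. This gives both directions of the equivalence at once.

**Derivation**

**Theorem 2** *Let $a,\gamma>0$, $\lambda\ne0$ and $\phi\in C^2[0,L]$. Then*

$$a\int_0^Le^{-\gamma|x-y|}\phi(y)\,dy=\lambda\phi(x)\quad\text{on }[0,L] \tag{11}$$

*if and only if*

$$-\phi''=\Big(\frac{2\gamma a}{\lambda}-\gamma^2\Big)\phi,\qquad\phi'(0)=\gamma\phi(0),\qquad\phi'(L)=-\gamma\phi(L). \tag{12}$$

*In particular, the eigenvalues are proportional to $a$.*

Proof: Let $\Phi$ equal $\phi$ on $[0,L]$, $\phi(0)e^{\gamma x}$ for $x<0$, and $\phi(L)e^{-\gamma(x-L)}$ for $x>L$. With $k(x)=e^{-\gamma|x|}$, the continuous function $k*\phi$ has tails of the same form. Equation 11 is therefore equivalent to $a\,k*\phi=\lambda\Phi$ on $\mathbb R$.

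By the Fourier transform, this is equivalent to $2\gamma a\,\phi\,\mathbf 1_{[0,L]}=\lambda(\gamma^2\Phi-\Phi'')$ as distributions. Since $\Phi$ is continuous and its tails satisfy $\Phi''=\gamma^2\Phi$,

$$\gamma^2\Phi-\Phi''=(\gamma^2\phi-\phi'')\mathbf 1_{[0,L]}-[\phi'(0)-\gamma\phi(0)]\,\delta_0+[\phi'(L)+\gamma\phi(L)]\,\delta_L.$$

Equality holds exactly when the function parts agree and both point masses vanish. This is Equation 12. ∎

## Appendix 2

### Allocation for Matérn covariances

**Rationale**

The sine bound holds for every decreasing convex spectrum. The cosine bound needs $h(1/u)$ to be concave, which fails for steeper spectra. In its place, we remove low frequencies using the sine modes of a slightly larger region and repeated integration by parts.

**Derivation**

**Theorem 3** *Let $D\ge1$ and $A,\gamma,\nu,L,c>0$. Put $s=\nu+D/2$ and $h(\mu)=A(\gamma^2+\mu)^{-s}$. Then $\lambda_j/h(\mu_j)\to1$, and the exact allocation satisfies Equation 6.*

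Proof: The sine argument in 'Methods' gives $\lambda_j\ge h(\mu_j)$.

For the upper bound, fix $0<\theta<1$. Let $\Omega'$ be the cube of side $L/\theta$ concentric with $\Omega$. Its sine modes have Laplacian eigenvalues $\theta^2\mu_i$. Fix a smooth function $g$, compactly supported in the interior of $\Omega'$ and equal to $1$ on $\Omega$. Put $R=\theta\sqrt{\mu_j}$, and let $f\in L^2(\Omega)$ be a unit vector orthogonal to the first $j-1$ sine modes of $\Omega'$.

For $|\xi|\le\theta R$, set $w=ge^{i\xi\cdot x}$ and $T=-\Delta-|\xi|^2$. Then

$$Tw=(-\Delta g-2i\xi\cdot\nabla g)\,e^{i\xi\cdot x}.$$

Iterating gives $\|T^pw\|=O(R^p)$ for each fixed integer $p\ge1$, as $j\to\infty$.

Since $w$ has compact support in the interior of $\Omega'$, its $l$th sine coefficient is multiplied by $(\theta^2\mu_l-|\xi|^2)^p$ under $T^p$. For $l\ge j$, this factor is at least $((1-\theta^2)R^2)^p$. Only these modes occur in $f$, so the Cauchy–Schwarz inequality gives

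$$(2\pi)^{D/2}|\hat f(\xi)|=|\langle f,w\rangle|\le\frac{\|T^pw\|}{((1-\theta^2)R^2)^p}=O(R^{-p}),$$

uniformly in $f$ and in $|\xi|\le\theta R$.

Split the integral in Equation 1 at $|\xi|=\theta R$. The min–max principle yields

$$\lambda_j\le h(\theta^4\mu_j)+O(R^{D-2p}).$$

Choosing $2p>D+2s$ gives $\limsup\lambda_j/h(\mu_j)\le\theta^{-4s}$. Letting $\theta\to1$ proves the first claim.

By Equation 9, $\lambda_j\sim AB^{-2s}j^{-2s/D}$. The sorting inequalities in Equation 10 now give $(m_2/m_1)^{2s/D}\to c$, which is Equation 6. ∎
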